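# Tight Black-Box Round Bounds for Deterministic Parallel Fixpoint Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstract interpreters commonly solve their equations with Bourdoncle's recursive iteration strategy. Kim, Venet, and Thakur used weak partial orders (WPOs) to reproduce its result concurrently, without bounding the parallel time. We give a deterministic algorithm that returns the same fixpoint, provided that widening leaves a stable value unchanged. On every dependency graph, its worst-case number of parallel rounds is within a constant factor of the best possible for a solver that treats abstract values as black boxes. The worst case is over systems with at most $B$ value-changing widenings, for any $B$ at least the number of loop heads. The optimum is $\Theta(\lambda B+\ell)$, where $\lambda$ is the largest ratio of vertices to heads on a cycle and $\ell$ is the depth of the graph of strongly connected components. A second tight bound holds for widenings whose height is at least $2k+4$, where $k$ bounds the number of heads in a strongly connected component. The algorithm performs $O(n)$ operations per round on $n$ vertices. It never takes more rounds than the WPO algorithm, and on some systems it takes a factor $\Omega(n)$ fewer.

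## 1. Introduction

An abstract interpreter [5] computes program invariants by solving a system $X_v=F_v(X)$ with one unknown per control point. It applies a widening $\nabla$ at selected vertices, called *heads*, to ensure termination. Widening is not monotone, so the result depends on the order of evaluation. The standard order is Bourdoncle's recursive strategy [3], which follows a weak topological order (WTO) of the dependency graph.

Kim, Venet, and Thakur [10] relaxed the WTO to a weak partial order. They proved that their concurrent algorithm is deterministic and returns Bourdoncle's fixpoint. They also showed that their WPO has the fewest scheduling constraints among WPOs with the same stabilization constraints. Three issues remain:

1. The algorithm has no bound on its parallel time.
2. Its minimality is relative to other WPOs, and not to other solvers.
3. If the WPO is totally ordered, the algorithm is sequential, even when the system could be solved much faster.

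This paper resolves these issues for worst-case time. We count *rounds*, in each of which a solver evaluates equations in parallel on values it already holds. The bounds use the following parameters of a dependency graph $G$ with $n$ vertices.

- $K$ is the number of heads, and $k$ is the largest number of heads in one strongly connected component (SCC).
- $\lambda$ is the maximum, over cycles, of the length of the cycle divided by its number of heads. It is $0$ if $G$ is acyclic.
- $\ell$ is the largest number of SCCs that one path meets.
- For a nontrivial SCC $C$, $\tau(C)$ is the largest total length of a family of cycles in $C$ no two of which share a head.
- $\Lambda_H$ is the largest weight of a path in the acyclic graph of SCCs, where a trivial SCC weighs $1$ and a nontrivial SCC $C$ weighs $H\tau(C)$.

A widening step is *strict* if it changes a value. A widening has *height* $H$ if every widening sequence from $\bot$ has at most $H$ strict steps.

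**Theorem 1.1.** *Fix a graph $G$ and its WTO. Consider systems on $G$ whose functions are total and deterministic, whose widening satisfies $x\nabla x'=x$ for $x'\sqsubseteq x$, and on which the recursive strategy terminates.*

**(a)** *There is a deterministic algorithm that returns Bourdoncle's fixpoint and performs $O(n)$ operations per round. Its number of rounds is at most each of the following:*

- *the number of rounds of the WPO algorithm;*
- *$6\lceil\lambda\rceil B+\ell$, if $B\ge K$ and the recursive strategy makes at most $B$ strict widenings;*
- *$13\Lambda_H$, if the widening has height $H$.*

**(b)** *For every $B\ge K$, some monotone system on $G$ with at most $B$ strict widenings forces every informative black-box solver to take $\max(\lambda B/2,\ell)$ rounds. For every $H\ge 2k+4$, some monotone system on $G$ with a widening of height $H$ forces $\Lambda_H/2$ rounds.*

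**(c)** *For every $H\ge3$, there are arbitrarily large graphs, and systems on them with a widening of height $H$, on which the WPO algorithm takes $\Omega(Hn^2)$ rounds and the algorithm of (a) takes $O(Hn)$.*

The solvers in (b) are defined in §7. They may be randomized and use any number of processors. They may also return any post-fixpoint that avoids $\top$ wherever Bourdoncle's fixpoint does. In these two regimes, therefore, insisting on determinism and on Bourdoncle's exact answer costs only a constant factor in worst-case rounds, on every graph.

The condition $B\ge K$ holds whenever every head leaves $\bot$. The algorithm need not know $B$ or $H$. It needs only some upper bound on loop iteration counts, which fixes the width of its counters.

Our contributions are:

- a speculative fixpoint algorithm driven by a *retiming* of the graph, with a bound on its rounds that accounts for all rollbacks (§4, §5);
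- two constructions of retimings (§6), with matching lower bounds (§7);
- a separation from the WPO algorithm (§8);
- an implementation whose scheduling takes $O(\log n)$ parallel time per round on polynomially many processors (§9).

An example is developed in §2, notation is fixed in §3, and earlier work is discussed in §10.

## 2. Overview

**A graph on which the WPO is sequential.** Let $G_p$ have vertices $0,h_1,\dots,h_p,c,w_1,\dots,w_p,d$, discovered by depth-first search in this order. Its edges are
$$0\to h_1,\quad h_i\to h_{i+1},\quad h_i\to c,\quad c\to w_i,\quad w_i\to w_i,\quad w_i\to w_{i+1},\quad w_p\to d,\quad c\to d,\quad d\to h_i.$$
Its WTO is
$$0\ \big(h_1\ (h_2\ \cdots\ (h_p\ \ c\ (w_1)\cdots(w_p)\ d)\cdots)\big),$$
and its WPO is totally ordered. Whenever $c$ changes, the WPO algorithm visits $w_1,\dots,w_p$ one after another, even if none of them changes.

**Speculation.** Each head can change only a limited number of times. Our algorithm guesses that heads keep their values, and computes ahead under that guess. In $G_p$ it checks all the $w_i$ at once. When it finds that a head does change, it recomputes what depended on the guess.

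**Retiming.** We place the vertices on the stages of a pipeline. A head supplies its guessed value at one stage and is checked at a later stage. The distance between the two is the head's *delay*. A wrong guess should cost time proportional to that delay. In $G_p$, delay $3$ suffices for each $h_i$ and delay $1$ for each $w_i$, however large $p$ is.

**Controlling rollback.** A wrong guess at one head can make a second head appear unstable. Acting on this false alarm can raise further false alarms, and none of them corresponds to a strict widening of the sequential run.

We use two rules to limit the damage. An alarm at a head of delay $y$ is held for $y$ further stages before it is accepted. Once it is accepted, all later work trails it by at least $2y$ stages. We prove that, under these rules, the total loss is at most $4y$ rounds for each *true* strict widening at a head of delay $y$. On $G_p$ this gives $O(B+1)$ rounds.

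## 3. Mathematical Preliminaries

**Equation systems.** Let $G=(V,\to)$ be a directed graph, and let $(\mathbb D,\sqsubseteq)$ be a partial order with least element $\bot$ and greatest element $\top$. A *state* is a map $X:V\to\mathbb D$. Each $F_v$ is a total, deterministic function of the values $X_u$ with $u\to v$. A state is a *post-fixpoint* if $F_v(X)\sqsubseteq X_v$ for all $v$. Every unknown starts at $\bot$. An entry vertex with value $\top$ is modeled by a constant equation.

The widening satisfies
$$x\sqsubseteq x\nabla x',\qquad x'\sqsubseteq x\nabla x',\qquad x\nabla x'=x\ \text{ if }x'\sqsubseteq x .$$
Thus $x\nabla x'\neq x$ exactly when $x'\not\sqsubseteq x$. The standard interval widening has these properties. Our upper bounds do not use monotonicity of the $F_v$.

**Weak topological orders.** We use the WTO of [3], in the form given in [10, §7]. Fix a depth-first forest of $G$, and list the SCCs in topological order. A trivial SCC, which is one vertex without a self-loop, is written as that vertex. A nontrivial SCC $C$ is written $(h\ P)$. Here the *head* $h$ is the vertex of $C$ with the least depth-first number, and $P$ is the WTO of $C\setminus\{h\}$, constructed in the same way.

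A parenthesized set is a *component*. We write $u<v$ if $u$ is listed before $v$. For each edge $u\to v$, either $u<v$, or $v$ is the head of a component containing $u$. In particular, every cycle contains a head.

**The recursive strategy.** To *update* a non-head $v$ is to set $X_v:=F_v(X)$. To update a head $h$ is to set $X_h:=X_h\nabla F_h(X)$. The recursive strategy runs the WTO from left to right. It runs a component $(h\ P)$ by updating $h$ and then running $P$, and it repeats this while $F_h(X)\not\sqsubseteq X_h$. Its final state is *Bourdoncle's fixpoint*. This is the strategy reproduced by the WPO algorithm [10, §5, §7]. We do not consider narrowing.

A state is *quiet* on a set if no update of a vertex in that set would change it.

**Lemma 3.1.** *When the recursive strategy leaves a component, the state is quiet on that component. The final state is quiet on $V$, and hence is a post-fixpoint.*

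*Proof.* Use induction on nesting, and consider the last iteration of $(h\ P)$. The state is quiet on each top-level element of $P$ just after that element is run. Later elements of $P$ have no edges into it, so this remains true. The exit test shows that the state is quiet on $h$. The same argument applies to the top level of the WTO. ∎

**Rounds.** An *operation* at a non-head $v$ evaluates $F_v$. An operation at a head $h$ evaluates $F_h$, compares the outcome with $X_h$, and widens $X_h$ by it. A *round* is a set of operations whose inputs are all available before the round begins.

## 4. Retimings and Scripts

In §4 and §5 we fix a nontrivial SCC $C$, and treat the values of vertices outside $C$ as constants. We first describe the pipeline, and then the guesses that the algorithm can make.

**Definition 4.1.** A *retiming* of $C$ assigns to each $v\in C$ an integer *level* $a_v$ and an integer *delay* $y_v$ such that:

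- **R1.** $y_v=0$ for non-heads and $y_v\ge1$ for heads.
- **R2.** $a_u<a_v+y_v$ for every edge $u\to v$ in $C$.
- **R3.** $\min_v a_v=1$.

We write
$$b_v=a_v+y_v,\qquad r_v=a_v+2y_v,\qquad R=\max_v r_v,\qquad Y=\sum_v y_v.$$

The algorithm will evaluate $v$ at stage $b_v$, and will accept a widening at $v$ only beyond stage $r_v$. By R1 and R2, an operation at $v$ reads only vertices of level less than $b_v$. For a head, these include $v$ itself.

**Example 4.2.** In $G_p$, give each $h_i$ level $1$ and delay $3$, and each $w_i$ level $2$ and delay $1$. Give $c$ level $2$ and $d$ level $3$. This is a retiming with $R=7$.

**Lemma 4.3.** $R\le 2Y+1$.

*Proof.* Sum R2 along a simple path from $v$ to a vertex of level $1$. This gives $a_v\le 1+Y-y_v$, so $r_v\le 1+Y+y_v\le 2Y+1$. ∎

Let $N$ bound the number of iterations that the recursive strategy makes on any one entry to a component. Every iteration after the first begins with a strict widening, so $B+1$ or $H+1$ suffices. No round bound depends on $N$.

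**Definition 4.4.** The *schedule* of $C$ is the sequence of vertices obtained from its WTO by recursively repeating every component exactly $N$ times. Its positions $1,\dots,M$ are called *slots*. For a slot $s$, we write $a_s,y_s,b_s,r_s$ for the parameters of its vertex.

A *script* is a set $A$ of head slots. The *run of $A$* starts with $\bot$ on $C$ and traverses the schedule. It performs the update at every non-head slot and at every slot in $A$, and skips the other head slots.

The *inputs* of a slot $s$ under $A$ are the values that its operation reads in the state of this run just before $s$. Its *result* under $A$ is the outcome of that operation. Both are defined for skipped slots too. A slot of a head $h$ is *unstable under $A$* if $F_h(X)\not\sqsubseteq X_h$ in that state, and *stable* otherwise.

The schedule can be exponentially long, but it is never written out (§9). The next lemma identifies the script that the algorithm has to find.

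**Lemma 4.5.** *Exactly one script $A^*$ consists of precisely the head slots that are unstable under it. Its run ends in Bourdoncle's fixpoint on $C$, and its members correspond to the strict widenings of the recursive strategy in $C$.*

*Proof.* Whether a slot is unstable depends only on the earlier members of the script. This gives existence and uniqueness. Updating at a stable slot changes nothing, so the run of $A^*$ has the same states as the run that performs every update.

Now take the sequence of updates made by the recursive strategy. Whenever it leaves a component after $j$ iterations, insert $N-j$ further fully unrolled iterations. The resulting sequence is the schedule. By Lemma 3.1, the inserted updates change nothing. ∎

The following lemma shows that, between consecutive members of a script, two operations per vertex determine all results.

**Lemma 4.6.** *Let $J$ be an interval of slots containing no member of $A$, except possibly its last slot. For each vertex $v$, all slots of $v$ in $J$ from the second onward have the same inputs under $A$.*

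*Proof.* The heads have the same values before every slot of $J$. Let $\Phi_u$ be the value of the non-head $u$ obtained by evaluating the non-head equations in WTO order from these head values.

Let $s\in J$ be a slot of $v$, and let $u<v$ be a non-head of $C$. The schedule starts at the first vertex of $C$, and it moves forward in the WTO only one vertex at a time. Hence $u$ has a slot before $s$, and no vertex preceding $u$ has a slot between the last such slot and $s$. All predecessors of $u$ precede $u$, so $X_u=F_u(X)$ just before $s$. Induction on $u$ gives $X_u=\Phi_u$ for all non-heads $u<v$.

It follows that all slots in $J$ of a non-head $v$ have the same inputs and write $\Phi_v$. If $v$ is a head, it may also read non-heads $u$ of its own component. Each such $u$ has a slot between any two slots of $v$. So $X_u=\Phi_u$ from the second slot of $v$ in $J$ onward. ∎

## 5. Deterministic Speculative Fixpoint Algorithm

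At the start of round $t$, the algorithm holds a script $A_t$ and a *horizon* $f_t$. The horizon assigns to each slot the pipeline stage that it has reached. Initially $A_1=\emptyset$ and $f_1(s)=1$ for all $s$. The algorithm stops as soon as $f_t(s)>R$ for all $s$, and returns the final state of the run of $A_t$.

**Algorithm 1** (round $t$).

*Evaluate.* For each $v\in C$ in parallel, let $J_v=\{s: f_t(s)=b_v\}$. Perform the operations of the first two slots of $v$ in $J_v$, as far as they exist, on their inputs under $A_t$.

*Scan.* Set $f:=t+1$ and $A_{t+1}:=\emptyset$. For $s=1,\dots,M$:

1. Set $f:=\min(f,\ f_t(s)+1)$, and record $f_{t+1}(s):=f$.
2. If $s$ is a head slot, $f>r_s$, and $s$ is unstable under $A_t$, then add $s$ to $A_{t+1}$ and set $f:=f-2y_s$.
3. If $s$ belongs to exactly one of $A_t$ and $A_{t+1}$, set $f:=\min(f,\ a_s+1)$.

Step 1 lets a slot advance by at most one stage per round. Step 2 accepts a widening and makes later slots trail it. Step 3 is the rollback. The scan performs no operations on abstract values.

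**Example 5.1.** Consider the loop $(h\ u)$ with $a_h=1$, $y_h=2$ and $a_u=2$, and suppose that its first slot is unstable. Round 2 evaluates $u$, and round 3 evaluates $h$. The widening is accepted in round 5, which leaves $f_6(1)=6$ and $f_6(s)=2$ for $s>1$. Round 6 then evaluates $u$ on the widened value.

We first show that the algorithm can be carried out and that its answer is correct.

**Lemma 5.2.** *Every round can be carried out, and the following hold at the start of round $t$.*

- **I1.** *The horizon $f_t$ is positive and nonincreasing. If $s\in A_t$ and $s<M$, then $f_t(s+1)\le f_t(s)-2y_s$.*
- **I2.** *$s\in A_t$ if and only if $s$ is a head slot that is unstable under $A_t$ and $f_t(s)>r_s$.*
- **I3.** *The result under $A_t$ of every slot $s$ with $b_s<f_t(s)$ is known.*

*Proof.* The statements hold for $t=1$. Assume that they hold for $t$.

[Evaluate] Let $s\in J_v$ be a slot of $v$ that reads $u\in C$. If $u$ is a non-head, its value is $\bot$ or the result of an earlier slot $s'$. That result is known, because
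$$b_{s'}=a_u<b_v=f_t(s)\le f_t(s').$$
If $u$ is a head, its value is $\bot$ or comes from a slot in $A_t$, whose result is known by I2 and I3. So the inputs of $s$ are available.

By I1, $J_v$ is an interval with no member of $A_t$ except possibly its last slot. By Lemma 4.6, the results of all slots with $b_s\le f_t(s)$ are therefore known after this phase.

[Scan] In Step 2, $f>r_s$ implies $f_t(s)\ge r_s\ge b_s$, so it is known whether $s$ is unstable. Step 2 leaves $f>a_s$ when it accepts $s$. Statement I1 for $t+1$ is now immediate from the scan.

We claim that, throughout the scan, the runs of $A_t$ and $A_{t+1}$ up to the current slot agree on all vertices of level less than $f-1$. While this holds, a slot with $b_s<f$ has the same inputs in both runs. Lowering $f$ preserves the claim, so we need only check the effect of a slot $s$.

- A non-head slot of level less than $f-1$ has the same inputs in both runs.
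- A slot in both scripts has $b_s<r_s<f$ when it is accepted, so it has the same inputs in both runs.
- A head slot in neither script changes nothing.
- After a slot in exactly one script, Step 3 ensures $a_s\ge f-1$, so the claim says nothing about its vertex.

This proves the claim. Hence every slot with $b_s<f_{t+1}(s)$ has the same inputs under $A_t$ and $A_{t+1}$. Together with Step 2, this gives I2 for $t+1$. Such a slot also has $b_s\le f_t(s)$ by Step 1, which gives I3. ∎

To bound the number of rounds, we compare $A_t$ with the true script $A^*$. Call a head slot *faulty at time $t$* if it lies in exactly one of $A_t$ and $A^*$, or if it lies in both but has different inputs under them. Define
$$e_t(s)=\min\{a_{s'}: s'<s,\ s'\text{ is faulty at time }t\},\qquad g_t(s)=t-4\sum_{s'\in A^*,\ s'<s}y_{s'},$$
with $\min\emptyset=\infty$.

**Lemma 5.3.** *If $s$ has different inputs under $A_t$ and $A^*$, then $e_t(s)<b_s$.*

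*Proof.* Let $e=e_t(s)$. By induction over the slots before $s$, the two runs agree on all vertices of level less than $e$. Indeed, a non-head slot of such a level reads only lower levels. A head slot of such a level is not faulty, so both runs skip it or both apply it to the same inputs. If $b_s\le e$, then $s$ reads only these vertices. ∎

The next lemma is the central step. Its left inequality says that the horizon advances at full speed, apart from a charge for each true widening. Its right inequality says that an error at a low level forces the horizon to be low as well. This is what limits further false alarms.

**Lemma 5.4.** *For every time $t$ reached by the algorithm and every slot $s$,*
$$g_t(s)\ \le\ f_t(s)\ \le\ 2e_t(s)-g_t(s). \tag{1}$$
*In particular, $e_t(s)\ge g_t(s)$.*

*Proof.* We use induction on $t$ and, for fixed $t$, on $s$.

[Base cases] For $t=1$ we have $g_1(s)\le1=f_1(s)\le e_1(s)$, which gives (1). For $s=1$ we have $f_t(1)=t=g_t(1)$ and $e_t(1)=\infty$.

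[Inductive step] Let $t>1$ and $s<M$. Write $f,g,e$ for $f_t(s),g_t(s),e_t(s)$, and write $a,y$ for $a_s,y_s$. Put $g'=g_t(s+1)$ and $e'=e_t(s+1)$. Let $f'=f-2y$ if $s\in A_t$, and $f'=f$ otherwise. We first prove
$$g'\le f'\le 2e'-g'. \tag{2}$$

*Case 1: $s$ is not faulty.* Then $e'=e$. If $s$ is in both scripts, then $f'=f-2y$ and $g'=g-4y$. Otherwise $f'=f$ and $g'=g$. Either way, (2) follows from (1).

*Case 2: $s$ is faulty and $s\in A_t$.* The inputs of $s$ under the two scripts differ. If $s\in A^*$, this holds by definition. Otherwise it holds because $s$ is unstable under $A_t$ and stable under $A^*$.

Lemma 5.3 gives $e<a+y$, so $e'=\min(e,a)\ge e-y$. By I2, $f>a+2y$. Therefore
$$g'\le g\le 2e-f<a<f',$$
and
$$2e'-f'\ \ge\ 2(e-y)-(f-2y)\ =\ 2e-f\ \ge\ g\ \ge\ g'.$$

*Case 3: $s$ is faulty and $s\notin A_t$.* Then $s\in A^*$, so $g'=g-4y$ and $f'=f\ge g'$. By I2, either $s$ is stable under $A_t$, or $f\le a+2y$.

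- If $s$ is stable under $A_t$, its inputs under the two scripts differ. As in Case 2, $e'\ge e-y$. So $2e'-f\ge g-2y\ge g'$.
- If $f\le a+2y$, then $2a-f\ge f-4y\ge g'$. Also $2e-f\ge g\ge g'$. Since $e'=\min(e,a)$, we obtain $2e'-f\ge g'$.

This proves (2), which implies $e'\ge g'$.

The scan sets $f_t(s+1)$ to the minimum of $f'$, of $f_{t-1}(s+1)+1$, and of $a+1$ if $s$ lies in exactly one of $A_{t-1}$ and $A_t$. The right inequality of (1) thus follows from (2). For the left inequality, we check that each of the three terms is at least $g'$.

- The first term is at least $g'$ by (2).
- The second is at least $g_{t-1}(s+1)+1=g'$ by induction.
- If the third is present, then $s$ is faulty at time $t$ or at time $t-1$. In the former case $a\ge e'\ge g'$. In the latter, $a\ge e_{t-1}(s+1)\ge g_{t-1}(s+1)=g'-1$. ∎

We can now bound the running time under an arbitrary retiming.

**Theorem 5.5.** *Suppose that the recursive strategy makes $B_h$ strict widenings at each head $h\in C$. Algorithm 1 is deterministic, performs at most $2|C|$ operations per round, and returns Bourdoncle's fixpoint on $C$. Its number of rounds is at most*
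$$R+4\sum_h y_hB_h\ \le\ 1+2Y+4\sum_h y_hB_h .$$

*Proof.* Determinism and the number of operations are clear from the description. When the algorithm stops, I2 says that $A_t$ consists of exactly the slots that are unstable under it. So $A_t=A^*$ by Lemma 4.5, and by I3 all results of its run are known.

Let $W=\sum_h y_hB_h$. Lemmas 4.5 and 5.4 give $f_t(s)\ge t-4W$ for all $s$. The algorithm therefore stops no later than the start of round $R+4W+1$. Lemma 4.3 gives the second bound. ∎

## 6. Algorithms for Retiming Construction

We give two retimings, each computable in polynomial time from the graph and its WTO. The first uses equal delays and suits a bound on the total number of strict widenings. The second minimizes the sum of the delays up to a factor of two, and suits a bound per head. In both constructions, R3 is obtained by shifting all levels by the same amount.

### 6.1 Uniform Delays

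**Lemma 6.1.** *$C$ has a retiming in which every head has delay $\lceil\lambda\rceil$.*

*Proof.* With these delays, give each edge $u\to v$ the weight $1-y_v$. By the definition of $\lambda$, no cycle has positive weight. Let $a_v$ be the largest weight of a walk in $C$ ending at $v$. Then $a_v\ge a_u+1-y_v$ for each edge, which is R2. The Bellman–Ford algorithm computes the levels, and finds $\lceil\lambda\rceil$ by binary search. ∎

### 6.2 Delays from Cycle Packing

Condition R1 charges at least $1$ to every head. We first show that this charge is affordable.

**Lemma 6.2.** *$C$ contains at most $\tau(C)$ heads.*

*Proof.* A head $h$ is the first vertex discovered in its component, and that component is strongly connected. By the white-path theorem [4], every vertex of the component is a descendant of $h$ in the depth-first forest. Choose an edge $u\to h$ within the component. Let $\Gamma_h$ be the cycle formed by this edge and the tree path from $h$ to $u$. It lies in $C$.

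Consider the heads in increasing depth-first order, and select $\Gamma_h$ unless $h$ already lies on a selected cycle. Suppose that a selected $\Gamma_h$ meets an earlier selected $\Gamma_{h'}$ at a vertex $w$. Then $h$ and $h'$ are both ancestors of $w$, and $h'$ was discovered first. So $h$ lies on the tree path from $h'$ to $w$, and hence on $\Gamma_{h'}$. This is a contradiction.

The selected cycles are thus vertex-disjoint, and they cover all heads of $C$. ∎

**Lemma 6.3.** *$C$ has a retiming with $Y\le2\tau(C)$.*

*Proof.* Among nonnegative circulations in $C$ with inflow at most $1$ at each head, maximize the sum of the flows on all edges. The maximum is finite, because every cycle contains a head.

Splitting each head into two vertices joined by an arc of capacity $1$ turns this into a minimum-cost circulation problem with integer data. Such a problem has integral primal and dual optima of equal value, computable in polynomial time [1]. The integral feasible circulations are the sums of cycles no two of which share a head. So the optimum is $\tau(C)$.

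The dual program minimizes $\sum_v\delta_v$ subject to
$$a_u+1\le a_v+\delta_v\quad\text{for each edge }u\to v,$$
where $\delta_v\ge0$ for heads and $\delta_v=0$ for non-heads. Take an integral dual optimum, and set $y_h=\delta_h+1$ for each head. Then R1 and R2 hold, and $Y\le 2\tau(C)$ by Lemma 6.2. ∎

### 6.3 General Graphs

*Proof of Theorem 1.1(a).* Start each SCC as soon as all its predecessor SCCs have finished. A trivial SCC takes one round, and a nontrivial SCC is solved by Algorithm 1. The result of the recursive strategy on an SCC depends only on the final values of its predecessors. So we obtain Bourdoncle's fixpoint, using at most $2n$ operations per round. The number of rounds is at most the largest sum of the individual running times along a path of SCCs.

With the retimings of Lemma 6.1, Theorem 5.5 bounds this sum by
$$\ell+\lceil\lambda\rceil(2K+4B)\le 6\lceil\lambda\rceil B+\ell .$$
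With the retimings of Lemma 6.3 and a widening of height $H\ge1$, a nontrivial SCC takes at most
$$1+2Y+4HY\le 1+(4+8H)\tau(C)\le13H\tau(C)$$
rounds. The total is then at most $13\Lambda_H$.

Finally, run these two versions and the WPO algorithm side by side, and stop when one of them finishes. All three return the same state, and together they perform $O(n)$ operations per round. ∎

## 7. Lower Bounds

We now show that no solver independent of the abstract domain can do asymptotically better in the worst case.

**Definition 7.1.** A *black-box solver* initially holds the values $\bot$ and $\top$. In a round, it applies the functions $F_v$ to any number of tuples of values that it held before the round. Between rounds, it may apply $\nabla,\sqcup,\sqcap$ and comparisons to its values at no cost. It has no other way to obtain values, and its output consists of values that it holds. Its choices may be arbitrary, and in particular random.

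The solver is *informative* if its output is a post-fixpoint that differs from $\top$ wherever Bourdoncle's fixpoint does.

The WPO algorithm and the algorithm of Theorem 1.1(a) are both informative black-box solvers. The following lemma turns any walk into a hard system.

**Lemma 7.2.** *Let $v_1\to\cdots\to v_L$ be a walk in $G$ that visits each head $h$ at most $q_h$ times, and let $q\ge0$ bound all the $q_h$. There is a monotone system on $G$, with a widening of height $q+1$, such that:*

1. *The recursive strategy makes at most $q_h$ strict widenings at each head $h$.*
2. *In its run, the values $1,\dots,L$ first appear in this order, with value $i$ at vertex $v_i$.*
3. *Every execution of an informative black-box solver takes at least $L$ rounds.*

*Proof.* Let $\mathbb D$ be the chain $\bot=0<1<\dots<L<\top$. Put $F_v(X)=\top$ if some predecessor of $v$ has value $\top$. Otherwise put
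$$F_v(X)=\max\Big(\{0\}\cup\{\,i: v_i=v,\text{ and } i=1\text{ or }X_{v_{i-1}}\ge i-1\,\}\Big).$$
These functions are monotone. Define
$$x\nabla x'=\begin{cases}x&\text{if }x'\le x,\\ x'&\text{if }x<x'\le L,\ v_{x'}\text{ is a head, and }(x=0\text{ or }v_x=v_{x'}),\\ \top&\text{otherwise.}\end{cases}$$
A widening sequence from $0$ climbs through indices of visits to a single head, and may then jump to $\top$. So the widening has height $q+1$.

In the recursive strategy, induction shows that $X_v$ is always $0$ or an index $i$ with $v_i=v$. This proves (1), and shows that $\top$ never appears.

By induction on $i$, every post-fixpoint satisfies $X_{v_i}\ge i$. So Bourdoncle's fixpoint has $X_{v_L}=L$. An update raises the largest value in the state by at most one, which proves (2).

An informative solver must also output $L$ at $v_L$. The free operations return one of their arguments or $\top$. An application of $F_v$ returns $\top$, or a number at most one larger than the largest number already held. After $t$ rounds, the solver therefore holds no number larger than $t$. This proves (3). ∎

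*Proof of Theorem 1.1(b).* Let $B\ge K$. A simple path through $\ell$ SCCs has at least $\ell$ vertices and at most $K$ visits to heads. Lemma 7.2 gives the lower bound $\ell$.

If $G$ has a cycle, take one that attains $\lambda$, and let $j\le K$ be its number of heads. Going around it $\lfloor B/j\rfloor$ times gives a walk with at most $B$ visits to heads. This walk has $\lambda j\lfloor B/j\rfloor\ge\lambda B/2$ vertices.

Now let $H\ge2k+4$, and take a path of SCCs of weight $\Lambda_H$. In each nontrivial SCC $C$ on this path, choose a family of cycles attaining $\tau(C)$. It has at most $k$ members, since each contains a different head.

We cross $C$ as follows. Go around each cycle of the family $H-k-2$ times. Use at most $k+1$ simple paths in $C$ to join the entry vertex, the successive cycles, and the exit vertex. Each head is visited at most
$$(H-k-2)+(k+1)=H-1$$
times, and this part of the walk has at least $(H-k-2)\tau(C)\ge H\tau(C)/2$ vertices. The whole walk thus has at least $\Lambda_H/2$ vertices. Apply Lemma 7.2 with $q=H-1$. ∎

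## 8. Connection to Weak Partial Order

If the partial order of a WPO is total, the WPO algorithm performs the updates of the recursive strategy one at a time. We use this to prove Theorem 1.1(c) for two families of graphs. The first is reducible. The second shows that caching does not close the gap.

**Theorem 8.1.** *Let $H\ge3$. For each of the following families, there are monotone systems with a widening of height $H$ on which the WPO algorithm takes $\Omega(Hn^2)$ rounds, while $\Lambda_H=O(Hn)$.*

1. *The reducible graphs $0\to1\rightleftarrows2\rightleftarrows\cdots\rightleftarrows 2p$.*
2. *The graphs $G_p$ of §2. Here the bound holds even if operations on previously seen inputs are free.*

*Proof.* In both families, consecutive vertices of the WTO are joined by an edge, so the WPO is totally ordered. Every cycle contains a head and at most two non-heads. Hence $\tau\le3K$ and $\Lambda_H=O(Hn)$.

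[1] The WTO is $0\ (1\ (2\cdots(2p{-}1\ \ 2p)\cdots))$. Apply Lemma 7.2 to the walk
$$(1\ 2)^{H-1}(3\ 4)^{H-1}\cdots(2p{-}1\ \ 2p)^{H-1}.$$
By part (2) of the lemma, each odd vertex $j$ is updated at least $H-1$ times during a period of its own, and these periods are disjoint. Between two updates of $j$, all $2p-j$ later vertices are updated. The number of rounds is therefore at least
$$(H-2)\sum_{j\text{ odd}}(2p-j)=(H-2)p^2 .$$

[2] Apply Lemma 7.2 to the walk $(h_1\ c\ d)^{H-1}\cdots(h_p\ c\ d)^{H-1}$. The vertex $c$ takes $p(H-1)$ distinct nonzero values. After each new value, $w_1,\dots,w_p$ are updated in sequence, each on inputs that it has not seen before. This takes at least $p^2(H-1)$ rounds. ∎

Together with the bound $13\Lambda_H$, this completes the proof of Theorem 1.1.

## 9. Implementation

The scan in Algorithm 1 is stated as a loop over the whole schedule. We show that it has a fast parallel implementation, so that the round bounds also bound parallel time. Both retimings of §6 have $R=O(n^2)$.

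**Theorem 9.1.** *Suppose that $R\le n^{O(1)}$, and that a machine word can hold a counter up to $N$ or a pointer to an abstract value. On a concurrent-read PRAM with $n^{O(1)}$ processors, a round of Algorithm 1 takes $O(\log n)$ time in addition to its parallel operations.*

*Proof.* [Naming slots] Name a slot of $v$ by $(h_1,i_1,\dots,h_d,i_d,v)$. Here $h_1,\dots,h_d$ are the heads of the components containing $v$, outermost first, and $i_1,\dots,i_d$ are their iteration numbers. The schedule order is the lexicographic order of these names.

The next slot of a vertex $v$ after a slot $s$ is among $O(n)$ candidates. Each candidate copies a prefix of the counters of $s$ on shared components, possibly increments the last copied counter, and sets the remaining counters to $1$. So slots can be compared, and next slots found, in $O(\log n)$ parallel time.

[Discarding the past] Let $s_0$ be the first slot with $f_t(s_0)\le R$. We claim that $f_{t+1}(s)=f_t(s)+1$ for all $s\le s_0$, and that the scan does not alter the script before $s_0$.

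The equality holds for $s=1$. If it holds at some $s<s_0$, then by I2 the scan accepts $s$ exactly when $s\in A_t$. So Step 3 does nothing, and I1 gives the equality at $s+1$. This proves the claim.

We may therefore discard the slots before $s_0$, keeping only the state just before $s_0$. The scan starts at $s_0$ with $f=f_t(s_0)+1\le R+1$.

[Storage] From $s_0$ onward, $f_t$ is nonincreasing with values in $\{1,\dots,R\}$. These slots thus form at most $R$ *segments* of constant horizon. By I1, only the last slot of a segment can be in $A_t$.

For each segment we store its first slot, its horizon, and its member of $A_t$ if it has one. We also store the known results at the first two slots of each vertex in the segment. By Lemma 4.6, these $O(nR)$ entries determine every known result. Any result or input that the algorithm needs is found by a parallel search for the latest relevant entry.

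[Scanning] It suffices to visit the first slot of each segment, the members of $A_t$, and the first two slots of each head in each segment. To see this, note that Step 1 has an effect only at the start of a segment.

Suppose that a third or later slot of $h$ in a segment were accepted. The second slot of $h$ in that segment has the same inputs and is reached with $f$ at least as large, so it would be accepted too. It is not in $A_t$, so Step 3 would then reduce $f$ to at most $a_h+1\le r_h$. This prevents the later acceptance, a contradiction.

Each of the $O(nR)$ visited slots acts on $f$ by a map from $\{1,\dots,R+1\}$ to itself, which can be tabulated from the stored data. Sorting these slots and composing their maps by a parallel prefix computation [12] takes $O(\log n)$ time. This yields $A_{t+1}$ and the new segments. Their entries, and the state before the new $s_0$, are filled in by parallel searches in the old entries. ∎

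## 10. Related Work

The closest work is that of Kim, Venet, and Thakur [10]. We take from it the problem of reproducing Bourdoncle's fixpoint [3] deterministically in parallel. Their later work [11] minimizes the memory used by the sequential strategy. Asynchronous iteration [6] allows free scheduling, but with widening its result depends on the schedule, as Monniaux [15] observed when parallelizing Astrée. Garg and Garg [7] prove convergence theorems for least fixed points under relaxed synchronization, and leave time bounds open. We know of no earlier tight bound, for every graph, on the parallel time of iteration with widening.

Executing ahead in a fixed logical order and rolling back is the idea of Jefferson's Time Warp [9], and our slots play the role of his virtual times. Lubachevsky, Weiss, and Shwartz [14] identified ways in which rollback can become excessive, and analyzed a filtered variant under probabilistic assumptions. Speculative parallel execution that preserves a sequential result also underlies deterministic reservations [2].

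Our retimings are modeled on those of Leiserson and Saxe [13], and the role of the maximum cycle ratio in scheduling goes back to Reiter [16]. Hassoun and Ebeling [8] combined retiming with prediction in circuit design. The duality in §6 is standard network flow theory. What we add is the horizon rule, its worst-case analysis in Lemma 5.4, and the resulting tight bounds for fixpoint computation.

## 11. Conclusion

Bourdoncle's fixpoint can be computed deterministically in a worst-case number of rounds that is optimal up to a constant factor among informative black-box solvers, on every dependency graph. This holds for every bound $B\ge K$ on the number of strict widenings, and for every widening height $H\ge2k+4$. The improvement over the WPO algorithm can be a factor $\Omega(n)$.

The gain has costs. Speculation may perform more operations in total than the sequential strategy, and our preprocessing is polynomial where that of [10] is almost linear. We have not evaluated the algorithm experimentally. The bound $13\Lambda_H$ also holds for $H<2k+4$, but we do not claim that it is tight there. Finding the optimum in that range, and the optimum for a fixed small number of processors, remain open.

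## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

[2] G. E. Blelloch, J. T. Fineman, P. B. Gibbons, and J. Shun. Internally deterministic parallel algorithms can be fast. *PPoPP*, 2012.

[3] F. Bourdoncle. Efficient chaotic iteration strategies with widenings. *Formal Methods in Programming and Their Applications*, LNCS 735, 1993.

[4] T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. *Introduction to Algorithms*, 3rd edition. MIT Press, 2009.

[5] P. Cousot and R. Cousot. Abstract interpretation: a unified lattice model for static analysis of programs by construction or approximation of fixpoints. *POPL*, 1977.

[6] P. Cousot. Asynchronous iterative methods for solving a fixed point system of monotone equations in a complete lattice. Research report, Laboratoire IMAG, Grenoble, 1977.

[7] V. K. Garg and R. Garg. Computing least fixed points with overwrite semantics in parallel and distributed systems. arXiv:2602.10486, 2026.

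[8] S. Hassoun and C. Ebeling. Architectural retiming: pipelining latency-constrained circuits. *DAC*, 1996.

[9] D. R. Jefferson. Virtual time. *ACM TOPLAS* 7(3), 1985.

[10] S. K. Kim, A. J. Venet, and A. V. Thakur. Deterministic parallel fixpoint computation. *Proc. ACM Program. Lang.* 4(POPL), Article 14, 2020. arXiv:1909.05951.

[11] S. K. Kim, A. J. Venet, and A. V. Thakur. Memory-efficient fixpoint computation. *SAS*, 2020. arXiv:2009.05865.

[12] R. E. Ladner and M. J. Fischer. Parallel prefix computation. *J. ACM* 27(4), 1980.

[13] C. E. Leiserson and J. B. Saxe. Retiming synchronous circuitry. *Algorithmica* 6, 1991.

[14] B. Lubachevsky, A. Weiss, and A. Shwartz. An analysis of rollback-based simulation. *ACM TOMACS* 1(2), 1991.

[15] D. Monniaux. The parallel implementation of the Astrée static analyzer. *APLAS*, 2005.

[16] R. Reiter. Scheduling parallel computations. *J. ACM* 15(4), 1968.
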